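\documentclass[10pt]{llncs}
\usepackage{amssymb,amsmath}
\usepackage[T1]{fontenc}

\def\I{\mathcal{I}}
\def\G{\mathcal{G}}
\def\Ex{\mathbb{E}}
\def\dep{\textup{dep}}
\def\loss{\textup{loss}}
\def\distswap{\Delta^\textup{swap}}
\def\distedge{\Delta^\textup{edge}}
\def\distvert{\Delta^\textup{vert}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\title{One anomalous pair can make a market with a master list
exponentially slow to stabilize}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
If a two-sided market admits a master list, then repeatedly satisfying a random
blocking pair leads to a stable matching in expected polynomial time. We show
that this can fail at edge distance one from a master list. Take a market with
$n$ agents on each side, complete lists and a master list, and let the members
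of a fixed number~$k$ of disjoint pairs change the rank they give each other.
When the old and new ranks within each pair are linearly far apart, we prove a
dichotomy: depending only on the order of these ranks, the process either needs
$O(n^3)$ expected steps or, started from the empty matching, needs
$2^{\Omega(n)}$ steps with high probability. For uniformly random pairs and
ranks, the slow case has limiting probability $1-(5/6)^k$. With complete lists
and swap distance~$k$, the expected number of steps is at most
$2^{O(k\log k)}n^3$, whereas with incomplete lists two swaps can make it
exponential. We also answer a question of Schlotter: a strict preference system
at swap distance at most~$k$ has at most $2^{\lfloor k/2\rfloor}$ stable
matchings, and this is tight.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In many matching markets~\cite{GS62}, all agents derive their preferences from
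one common ranking, called a master list. Since such agreement is rarely exact,
Schlotter~\cite{Sch22} proposed measuring how many swaps, edge deletions or
vertex deletions separate a preference system from one with a master list. She
showed that systems with strict preferences and small distance have few stable
matchings and admit efficient algorithms for several hard problems, and she
asked what else is easy for them.

A central benefit of a master list is that the market can find its stable
matching without a clearinghouse. In the standard model, due to Roth and Vande
Vate~\cite{RV90}, a random blocking pair is matched at each step and the former
partners of its members become single. In a two-sided market this process
reaches stability with probability one. It may take exponentially many steps,
but it is polynomial under a master list~\cite{AGMRV11}. Such fast convergence
is also a reason for studying master lists in peer-to-peer
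networks~\cite{LMVGRM07}.

We ask whether this benefit survives when a market is only close to admitting a
master list. It turns out that a single exception can destroy it, and that the
exception need not be chosen with any care.

\subsection{Our contribution}

We start from a market with $n$ men, $n$ women, complete lists and a master
list. An \emph{anomaly} is a pair whose two members move each other to new
positions in their lists. A market with $k$ anomalies is within $k$ edge
deletions of a master list.

Our main result, Theorem~\ref{thm:main}, concerns a fixed number of disjoint
anomalies, in each of which the two old and the two new ranks differ pairwise by
at least~$\varepsilon n$. Four of the $24$ possible orders of these ranks are
harmful, and we call such anomalies \emph{unrequited}. If no anomaly is
unrequited, the process stabilizes in $O(n^3)$ expected steps. If one is, then
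from the empty matching it takes $2^{\Omega(n)}$ steps, except with
exponentially small probability. Hence one uniformly random anomaly makes the
market exponentially slow with limiting probability~$1/6$, and $k$ of them do so
with limiting probability $1-(5/6)^k$. The theorem allows non-uniform choices of
the blocking pair, provided the probabilities are within a constant factor of
each other.

We then turn to the swap distance (Theorem~\ref{thm:swap}). With complete lists
and swap distance~$k$, the expected number of steps is $2^{O(k\log k)}n^3$, and
it can be $2^{\Omega(k)}$. With incomplete lists, it is polynomial at distance
one and can be exponential at distance two. Finally, Theorem~\ref{thm:count}
determines the maximum number of stable matchings at a given swap distance for
strict, not necessarily bipartite, systems. Here~\cite{Sch22} left a gap between
$2^{\lfloor k/2\rfloor}$ and~$2^k$.

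\subsection{Related work}

Knuth~\cite{Knuth76} observed that satisfying blocking pairs can lead to a
cycle. Ackermann et al.~\cite{AGMRV11} proved the first exponential lower bound
for the random process, together with a polynomial bound for correlated markets,
which include those with a master list. Their slow markets have a growing number
of stable matchings, so by~\cite{Sch22} their edge distance from a master list
is unbounded. Hoffman et al.~\cite{HMP13} found further classes with fast
convergence.

The closest result to ours is by Rudov~\cite{Rud24}. He showed that a market
with a unique stable matching, in particular one with a master list, can be made
exponentially slow by adding a small fraction of suitably chosen new agents. We
add no agents and alter only two lists, by moving one entry in each. On the
other hand, his theorem covers starting points near the stable matching and
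dynamics in which agents choose their best blocking partner, and ours does not.
Both~\cite{AGMRV11} and~\cite{Rud24} show that the number of stable pairs
present tends to fall when it is large. We borrow this idea as one ingredient of
our potential. It does not suffice here, since in our markets all but one pair
may behave as under a master list.

Static properties of markets near a master list have been studied in the
$k$-range model~\cite{CR20} and under Mallows noise~\cite{HLM23,Wang26}.

\subsubsection{Organization.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:initial} defines
anomalies and treats the fast case. The main theorem is proved in
Section~\ref{sec:main}. Section~\ref{sec:applic} contains the results on swap
distance, and Section~\ref{sec:summary} lists open questions.

\section{Preliminaries}
\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, and $\ind{P}$ for the indicator of a
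condition~$P$.

\subsection{Preference systems}

A \emph{preference system}~$\I$ is a graph $(V,E)$ in which each vertex, or
\emph{agent}, ranks its neighbors. All rankings in this paper are strict, and
every agent prefers having a partner to being unmatched. A \emph{master list} is
a linear order of~$V$ that induces all the rankings. A \emph{swap} exchanges two
consecutive entries of one ranking. Following~\cite{Sch22}, $\distswap(\I)$,
$\distedge(\I)$ and $\distvert(\I)$ are the least numbers of swaps, edge
deletions and vertex deletions, respectively, after which $\I$ has a master
list. They satisfy $\distswap\ge\distedge\ge\distvert$.

A \emph{market} is a bipartite preference system whose sides are called men and
women. It is \emph{complete of size~$n$} if its graph is~$K_{n,n}$. The
\emph{assortative} market is the complete market on $m_1,\dots,m_n$ and
$w_1,\dots,w_n$ in which everybody prefers smaller indices.

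An edge \emph{blocks} a matching~$M$ if both endpoints prefer each other to
their situation in~$M$. A matching with no blocking edge is \emph{stable}. The
partner of~$v$ in~$M$ is denoted by~$M(v)$.

\subsection{Random dynamics}

A \emph{move} from~$M$ adds a blocking edge~$e$ and deletes the edges of~$M$
that meet~$e$. We denote the result by~$M_e$ and identify the move with~$e$.
Fix $\kappa\ge1$ and weights $q(M,e)\in[1,\kappa]$. The \emph{$\kappa$-random
dynamics} makes one move in each step, chosen with probability proportional to
its weight. This is the memoryless case of the model in~\cite{Rud24}, and
$\kappa=1$ gives the uniform process. We let $T$ be the number of steps until
the matching is stable.

We also use the continuous-time chain $(M_t)$ in which move~$e$ happens at
rate~$q(M,e)$. Its sequence of moves is the $\kappa$-random dynamics, and its
generator is
\[
\G f(M)=\sum_{e\text{ blocks }M}q(M,e)\bigl(f(M_e)-f(M)\bigr).
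\]
The word \emph{time} always refers to this chain. Given a bounded stopping
time~$\tau$ with $\Ex\tau>0$, let
\[
\av{f}=\frac1{\Ex\tau}\,\Ex\int_0^\tau f(M_t)\,dt .
\]
This is the mean of~$f$ under a probability distribution on matchings. We
write $\av{P}$ for $\av{\ind{P}}$. Dynkin's formula
$\Ex f(M_\tau)-f(M_0)=\Ex\int_0^\tau\G f(M_t)\,dt$ gives
\begin{equation}
\label{eq:flux}
|\av{\G f}|\le\frac{\max f-\min f}{\Ex\tau}.
\end{equation}

\section{Problem definition and initial results}
\label{sec:initial}

\subsection{Markets with anomalies}

A \emph{market with $k$ anomalies} arises from the assortative market of
size~$n$ as follows. We choose $k$ pairwise disjoint edges. For each chosen
edge $\{m_a,w_b\}$, the man~$m_a$ moves~$w_b$ to some position~$b'$ of his list,
and $w_b$ moves~$m_a$ to some position~$a'$ of hers. Position~$1$ is the best.
Such a market has $\distvert\le\distedge\le k$.

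An anomaly is \emph{$\varepsilon$-separated} if $a,b,a',b'$ differ pairwise by
at least~$\varepsilon n$. It is \emph{unrequited} if
\[
b'<a<\min\{a',b\}\qquad\text{or}\qquad a'<b<\min\{a,b'\}.
\]
The two conditions are mirror images. In the first, a man prefers a woman ranked
below him to the woman of his own rank, and she places him lower than the master
list does.

\begin{example}
\label{ex:one}
Let $5$ divide~$n$, and take one anomaly with
$(b',a,a',b)=\frac n5(1,2,3,4)$. It is unrequited and $\frac15$-separated. The
anomalous edge blocks the matching $\{\{m_i,w_i\}:i\in[n]\}$, which is the only
stable matching once that edge is deleted. So every stable matching contains the
anomalous edge and matches the other agents in order. Thus the stable matching
is unique.
\end{example}

\subsection{Markets that stabilize quickly}

A \emph{top pair} is an edge whose endpoints rank each other first. The next
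lemma is known~\cite{AGMRV11,Rud24}.

\begin{lemma}
\label{lem:top}
Suppose that all edges of a market can be removed by deleting, $p$ times, the
two agents of a top pair of the remaining market. Then
$\Ex T\le\kappa p|E|$ from every initial matching.
\end{lemma}
\begin{proof}
Once the first $i-1$ of these pairs are matched, their members are in no
blocking edge. The $i$-th pair then blocks until it is matched, and each step
selects it with probability at least $1/(\kappa|E|)$.
\qed
\end{proof}

\begin{lemma}
\label{lem:fast}
Let $\varepsilon n>k$. In a market with $k$ anomalies, all
$\varepsilon$-separated and none unrequited, $\Ex T\le\kappa n^3$ from every
initial matching.
\end{lemma}
\begin{proof}
We delete top pairs so that each deleted agent either belongs to an anomaly or
has a smaller index than all remaining agents of its side. The remaining man
and woman of least index, $m_a$ and~$w_j$, then satisfy $|a-j|\le k$. By
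separation, $\{m_a,w_j\}$ is not an anomaly. If it is a top pair, we delete it.

Otherwise, by symmetry, the first remaining choice of~$m_a$ is some~$w_b$ with
$b>j$. Then $\{m_a,w_b\}$ is an anomaly with $b'\le j$. So $b'\le a+k$ and
$b>a-k$, and separation gives $b'<a<b$. As the anomaly is not unrequited,
$a'<a$. Hence $w_b$ prefers~$m_a$ to all other remaining men, and we delete the
top pair $\{m_a,w_b\}$. Lemma~\ref{lem:top} completes the proof.
\qed
\end{proof}

\section{Reaching stability at constant edge distance}
\label{sec:main}

\begin{theorem}
\label{thm:main}
For all $k\ge1$, $\kappa\ge1$ and $\varepsilon>0$ there is $\gamma>0$ such that
the following holds for all sufficiently large~$n$. Consider any
$\kappa$-random dynamics in a market of size~$n$ with $k$ anomalies, all
$\varepsilon$-separated.
\begin{itemize}
\item[(i)] If no anomaly is unrequited, then $\Ex T\le\kappa n^3$ from every
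initial matching.
\item[(ii)] If some anomaly is unrequited, then
$\Pr[T\le2^{\gamma n}]\le2^{-\gamma n}$ from every initial matching that shares
at most $\gamma n$ edges with each stable matching. This includes the empty
matching.
\end{itemize}
\end{theorem}

By Example~\ref{ex:one}, case~(ii) occurs already when $\distedge=1$ and the
stable matching is unique.

\begin{corollary}
\label{cor:random}
Fix $k$, $\kappa$ and $\delta>0$. Choose $k$ disjoint edges uniformly at random,
and choose all new positions independently and uniformly from~$[n]$. There is
$\gamma>0$ such that for large~$n$, the conclusion of~(i) holds with probability
at least $(5/6)^k-\delta$, and the conclusion of~(ii) holds with probability at
least $1-(5/6)^k-\delta$.
\end{corollary}
\begin{proof}
The $4k$ numbers describing the anomalies are within total variation distance
$O(k^2/n)$ of independent uniform elements of~$[n]$. So all anomalies are
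$\varepsilon$-separated with probability at least $1-12k\varepsilon-o(1)$. Also,
the probability that none is unrequited tends to $(20/24)^k$. Apply
Theorem~\ref{thm:main} with $\varepsilon=\delta/(24k)$.
\qed
\end{proof}

Part~(i) is Lemma~\ref{lem:fast}. For part~(ii), we look at a long stretch of
consecutive agents lying between the two members of the unrequited anomaly. In
Section~\ref{sec:turb} we show that, as long as this stretch is unsorted and
undisturbed from above, on average a constant fraction of its agents are
unmatched. The anomaly passes this disorder upwards, so that the stretch is
disturbed from above within constant expected time. In Section~\ref{sec:pot} we
show that a stretch disturbed so often needs exponentially many steps to become
sorted. We make no attempt to optimize constants.

\subsection{Windows}

We work in a slightly wider setting, which we need again in
Section~\ref{sec:applic}. A \emph{$k$-perturbed market} has agents
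$m_1,\dots,m_n,w_1,\dots,w_n$ with all $n^2$ edges between them, and possibly
some non-isolated \emph{extra} agents. It has at most~$k$ \emph{anomalous}
edges, among them all edges at extra agents. The other edges are
\emph{ordinary}, and every agent ranks its ordinary neighbors by index. An agent
is \emph{special} if it lies on an anomalous edge.

Given integers $p,p'$, write $x_i=m_{p+i}$ and $y_i=w_{p'+i}$, and say that
these two agents have \emph{level}~$i$. Extra agents have no level. Let $L$ be a
positive multiple of~$4$. The agents with levels in~$[L]$ form a \emph{window}
of length~$L$ if the following conditions hold.
\begin{itemize}
\item[(W1)] For $-k<i\le L$, the agents $x_i$ and~$y_i$ exist and are not
special.
\item[(W2)] If $\{u,v\}$ is anomalous and $u$ is not extra, then $u$
prefers~$v$ either to all or to none of the window agents on the side of~$v$.
\end{itemize}
The edges $\{x_i,y_i\}$, $i\in[L]$, are the \emph{pairs} of the window. Agents
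of level at most~$0$ are \emph{upper} agents. A matching is \emph{half-sorted}
if it contains the first $L/2$ pairs. It is \emph{quiet} if every upper agent is
matched and prefers its partner to all window agents of the other side.

\begin{lemma}
\label{lem:window}
Fix $k$ and~$\varepsilon$, let $n$ be large, and put
$L=4\lfloor\varepsilon n/(32k)\rfloor$. Let $Q\subseteq[n]$ be an interval of at
least $\varepsilon n-1$ indices. Each stable matching of a $k$-perturbed market
contains all pairs of some window of length~$L$ whose agents have indices
in~$Q$.
\end{lemma}
\begin{proof}
Call an agent \emph{plain} if it is neither special nor matched to a special
agent. At most $2k$ agents of each side are not plain. The matching restricts to
a stable matching on the plain agents, so it joins the $t$-th plain man to the
$t$-th plain woman whenever both exist.

Mark every index~$i$ for which $m_i$ or~$w_i$ is not plain. For each anomalous
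edge $\{u,v\}$ with $u$ not extra, also mark the largest index of an ordinary
neighbor that $u$ prefers to~$v$, if there is one. There are at most $6k$ marks,
so $Q$ contains an unmarked interval $Q'=\{i_0+1,\dots,i_0+L+6k\}$. There is
then an integer~$\sigma$ with $|\sigma|\le2k$ such that $m_i$ is matched
to~$w_{i+\sigma}$ whenever $i,i+\sigma\in Q'$. Take $p=i_0+3k$ and
$p'=p+\sigma$. The two kinds of marks ensure (W1) and~(W2).
\qed
\end{proof}

\subsection{Disorder in a quiet window}
\label{sec:turb}

Throughout this subsection we fix a window, an initial matching, and a bounded
stopping time~$\tau$ such that
\begin{equation}
\label{eq:tau}
\Ex\tau\ge6\kappa,\quad\text{and $M_t$ is quiet and not half-sorted for all
$t<\tau$.}
\end{equation}

For $c\in[L]$, call an agent with level in~$[c]$ \emph{$c$-free} if it has no
partner with level in~$[c]$. Let $S_c$ be the number of $c$-free men, which
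equals the number of $c$-free women. Let $B_c$ be the number of
\emph{inversions} up to level~$c$, that is, of pairs of matching edges
$\{x_i,y_j\},\{x_{i'},y_{j'}\}$ with $1\le i<i'\le c$ and $1\le j'<j\le c$. Put
$Z_c=B_c+S_c^2$.

In a quiet matching, a $c$-free agent is unmatched or has a partner of level
greater than~$c$, and no upper agent blocks with a window agent. Therefore
exactly $S_c^2$ moves lower~$S_c$ by one, namely those joining two $c$-free
agents. Exactly $B_c$ moves raise it by one, namely the edges $\{x_i,y_{j'}\}$
given by inversions. All other moves preserve~$S_c$.

For an integer $\ell\ge1$, an index $i\in[L-1]$ is \emph{$\ell$-smooth} if $x_i$
and~$x_{i+1}$ are matched to window agents $y_j$ and~$y_{j'}$, respectively,
with $|j'-j-1|<\ell$. Otherwise it is \emph{$\ell$-rough}.

\begin{lemma}
\label{lem:rough}
If at least $\nu\ge\ell$ indices in~$[c-1]$ are $\ell$-rough, then
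$Z_c\ge\ell\nu/16$.
\end{lemma}
\begin{proof}
List the men with levels in~$[c]$ that are not $c$-free, in order, and let
$j_1,j_2,\dots$ be the levels of their partners. Write $j_t=\pi_t+\sigma_t$,
where $\pi$ is a permutation and $\sigma_t$ counts the $c$-free women of level
less than~$j_t$. As in~\cite{DG77}, $|\pi_t-t|$ is at most the number of
inversions involving~$t$. So $\sum_t|\pi_{t+1}-\pi_t-1|\le4B_c$.

The sum $\sum_t|\sigma_{t+1}-\sigma_t|$ counts how often the sequence $(j_t)$
crosses the level of a $c$-free woman. If it decreases across one such level $d$
times, then it crosses that level at most $2d+1$ times, and $B_c\ge d(d+1)/2$.
So this sum is at most $S_c(1+2\sqrt{2B_c})\le2Z_c$. Altogether,
$\sum_t|j_{t+1}-j_t-1|\le6Z_c$.

For at most $2S_c$ indices~$i$, one of $x_i,x_{i+1}$ is $c$-free. Every other
rough index contributes at least~$\ell$ to the last sum. Hence
$\nu\le2\sqrt{Z_c}+6Z_c/\ell$, which is impossible if $Z_c<\ell\nu/16$.
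\qed
\end{proof}

The next proof is a bootstrap. Inversions create free agents, free agents make
indices rough, and rough indices force more inversions or free agents.

\begin{lemma}
\label{lem:turb}
There is $c_1>0$, depending only on~$\kappa$, such that \eqref{eq:tau} implies
$\av{B_L}\ge c_1L^2$ whenever $L$ is large enough in terms of~$\kappa$.
\end{lemma}
\begin{proof}
Applying~\eqref{eq:flux} to $\min\{S_i,s\}$ for an integer $s\ge1$ gives
\begin{equation}
\label{eq:T1}
\av{B_i\ind{S_i<s}}\le\kappa\av{S_i^2\ind{S_i\le s}}+s/\Ex\tau .
\end{equation}

If $i$ is $\ell$-rough, then at most $4\ell$ moves make it $\ell$-smooth, since
such a move gives one of $x_i,x_{i+1}$ a partner close to that of the other.
Suppose now that $i$ is $\ell$-smooth and $x_i$ is matched to~$y_j$. If
$j\le i$, each $i$-free man blocks with~$y_j$, and this move leaves~$x_i$
unmatched. If $j>i$, each $i$-free woman blocks with~$x_i$, and at most
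$2\ell-2$ of these moves keep~$i$ smooth. In both cases at least $S_i-2\ell+2$
moves make~$i$ rough. So \eqref{eq:flux} gives
\begin{equation}
\label{eq:T2}
\av{S_i\ind{i\text{ is $\ell$-smooth}}}\le
2\ell-2+4\kappa\ell\av{i\text{ is $\ell$-rough}}+1/\Ex\tau .
\end{equation}

Let $P(c,z)$ be the condition that $Z_{c'}\ge(L/z)^2$ for all~$c'$ with
$c\le c'\le L$.

\smallskip\noindent\emph{The start.}
Let $L/2\le i<3L/4$. Before~$\tau$, $S_i=0$ implies $B_i\ge1$, because the
matching is not half-sorted. By \eqref{eq:T1} with $s=1$ and \eqref{eq:T2} with
$\ell=1$,
\[
1\le(\kappa+1)\av{S_i\ge1}+\frac1{\Ex\tau}
\le(\kappa+1)(4\kappa+1)\av{i\text{ is $1$-rough}}+\frac{\kappa+2}{\Ex\tau}.
\]
Thus $\av{i\text{ is $1$-rough}}\ge2\eta$, where $\eta=1/(40\kappa^2)$. So the
condition that at least $\eta L/4$ of these indices are $1$-rough has mean at
least~$\eta$. Lemma~\ref{lem:rough} yields $\av{P(3L/4,z_0)}\ge\eta$ for
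$z_0=8\sqrt{L/\eta}$.

\smallskip\noindent\emph{The step.}
Let $2^{40}\le z\le L^{2/3}$ and $g=z^{1/6}$. Put
\[
s=\lceil L/(zg)\rceil,\qquad\ell=\lceil L/(zg^2)\rceil,\qquad
\nu=\lceil L/g\rceil .
\]
The three quotients are at least~$1$, so rounding at most doubles them. Suppose
that $c+2\nu\le L$, and let $c\le i<c+2\nu$. If $P(c,z)$ holds and $S_i<s$, then
$B_i\ge(L/z)^2/2$. Hence \eqref{eq:T1} and~\eqref{eq:T2} give
\[
\av{P(c,z)\text{ and }S_i<s}\le\frac{16\kappa}{g^2},\qquad
\av{i\text{ is $\ell$-smooth and }S_i\ge s}\le\frac{6\kappa\ell}{s}
\le\frac{12\kappa}{g}.
\]
By Markov's inequality, the condition that $P(c,z)$ holds and more than~$\nu$ of
these $2\nu$ indices are $\ell$-smooth has mean at most $56\kappa/g$. If at
least~$\nu$ of them are $\ell$-rough, then by Lemma~\ref{lem:rough} every
$c'\ge c+2\nu$ satisfies $Z_{c'}\ge L^2/(16z^{3/2})\ge L^2/z^{8/5}$. Therefore
\[
\av{P(c+2\nu,z^{4/5})}\ge\av{P(c,z)}-56\kappa z^{-1/6}.
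\]

\noindent\emph{Iteration.}
Choose a constant $z_*\ge2^{40}$ with $112\kappa z_*^{-1/6}\le\eta/2$. For
large~$L$ we have $z_0\le L^{2/3}$. Starting from $P(3L/4,z_0)$, repeat the step
as long as $z\ge z_*$. The value $z^{-1/6}$ at least doubles each time, so the
values used sum to at most $2z_*^{-1/6}$. Thus $c$ grows by at most
$8Lz_*^{-1/6}\le L/4$ in total, as the step requires, and the mean drops by at
most~$\eta/2$. We obtain $\av{Z_L}\ge\eta L^2/(2z_*^2)$.

Finally, \eqref{eq:flux} applied to~$S_L$ gives
$\av{S_L^2}\le\kappa\av{B_L}+L$. So $\av{B_L}\ge(\av{Z_L}-L)/(\kappa+1)$.
\qed
\end{proof}

We use Lemma~\ref{lem:turb} only through the following consequence.

\begin{lemma}
\label{lem:trigger}
For all $\kappa$ and $\alpha>0$ there is $c_0>0$ such that the following holds
for large~$n$ and $L\ge\alpha n$, assuming~\eqref{eq:tau}. Let $U$ count the
unmatched window agents of one fixed side, and let $f$ be a $\{0,1\}$-valued
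function on matchings. Suppose that, before~$\tau$, at least~$U$ moves lead to
$f=1$ whenever $f=0$, and at most~$n$ moves lead to $f=0$ whenever $f=1$. Then
$\av{f}\ge c_0$.
\end{lemma}
\begin{proof}
Each move given by an inversion raises~$U$ by one. At most $nU$ moves lower~$U$,
each by one. So \eqref{eq:flux} gives $\kappa n\av{U}\ge\av{B_L}-L$, and
$\av{U}=\Omega(n)$ by Lemma~\ref{lem:turb}. Applying \eqref{eq:flux} to~$f$
gives $\av{U(1-f)}\le\kappa n\av{f}+1$. Since $U\le n$, we get
$\av{U}\le(\kappa+1)n\av{f}+1$.
\qed
\end{proof}

\subsection{Sorting a noisy window}
\label{sec:pot}

Let $\varphi(M)$ be the expected time, starting from~$M$, until the matching is
half-sorted or not quiet. A window is \emph{$\tau_0$-noisy} if
$\varphi(M)\le\tau_0$ for every~$M$.

\begin{lemma}
\label{lem:barrier}
For all $k,\kappa,\tau_0\ge1$ there are $\lambda>1$ and~$C$ with the following
property. Consider a $\tau_0$-noisy window of length~$L$ in a $k$-perturbed
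market with $n\ge k$. If the initial matching contains at most~$s$ pairs of the
window, then the probability of visiting a half-sorted matching within $N$ steps
is at most $Cn^4(4^s+N)\lambda^{-L/2}$.
\end{lemma}

\noindent{\bf The potential.}
Given a matching, a level $c\in[L]$ is \emph{settled} if $\{x_c,y_c\}$ is in the
matching, and is a \emph{defect} otherwise. For a settled level~$c$, let $R_c$
consist of the men of level less than~$c$ who prefer~$y_c$ to their situation
and the women of level less than~$c$ who prefer~$x_c$ to theirs. Agents in
settled pairs belong to no~$R_c$. Exactly $|R_c|$ moves destroy the pair at
level~$c$, and no move destroys two settled pairs.

For $0\le r\le L/2$, let $X_r$ be the number of defects in~$[r]$, and put
\[
D_r=\sum_{c\in[r]\text{ settled}}|R_c|,\qquad
\hat g_r=\frac{4^{-X_r}}{\sqrt{1+D_r}} .
\]
The matching is \emph{$r$-clean} if $X_r=D_r=0$. Let $g_r=1+\varphi/\tau_0$ on
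$r$-clean matchings, and $g_r=\hat g_r$ on all others. Thus
$\hat g_r\le g_r\le2\hat g_r$. Our potential is
\[
H=\sum_{r=1}^{L/2}\lambda^rg_r .
\]
The factor $(1+D_r)^{-1/2}$ pays for repairing a defect that has many settled
levels below it: such a repair releases an agent who threatens all of them.

Put $\beta=2k+1$ and $\theta=1/(256\kappa\beta)$. Choose $D_0\ge2$ so that
$512\kappa\beta\sqrt{1+D}\le D/8$ for all $D\ge D_0$, and choose an integer
$K>\max\{516/\theta,\,1290(1+D_0)\}$. We require $\lambda^{K+1}\le2$ and fix
$\lambda$ later.

\medskip\noindent{\bf The effect of a move.}
Fix a matching and $r\ge1$. Write $X,D,g$ for $X_r,D_r,g_r$, and use primes for
values after a move. Settled levels and defects are now taken within~$[r]$. For
$i\le r$, let $\dep(i)$ be the number of settled levels greater than~$i$.

A move is a \emph{break} if it destroys a settled pair, and a \emph{repair} if
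it settles a defect. There are exactly~$D$ breaks, and they have $X'=X+1$.
Repairs have $X'=X-1$, and all other moves have $X'=X$. A move \emph{calms} a
settled level~$c$ if $c$ stays settled and $|R'_c|<|R_c|$. Its \emph{loss} is
the sum of $|R_c|-|R'_c|$ over the levels it calms.

\begin{lemma}
\label{lem:moves}
\begin{itemize}
\item[(a)] Suppose that an endpoint~$u$ of a move has level $i\le r$, and is a
window agent or lies in some~$R_c$. Then $D+D'\ge\dep(i)$.
\item[(b)] At most $\beta|R_c|^2$ moves calm a level~$c$. Each has an endpoint
in~$R_c$ and lowers~$|R_c|$ by at most~$2$.
\item[(c)] A break of level~$c$ has $D'\ge D-|R_c|$. Any other move~$e$ has
$D'\ge D-\loss(e)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Each settled level $c>i$ with $R_c\ne\emptyset$ contributes to~$D$. Consider
one with $R_c=\emptyset$. It stays settled, and $u$ has a partner~$u'$ whom it
prefers to the agent of level~$c$. The edge $\{u,u'\}$ is ordinary, by (W1) if
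$u$ is in the window and by (W2) otherwise. So $u'$ has level less than~$c$. The
move leaves~$u'$ unmatched, hence $u'\in R'_c$ and $c$ contributes to~$D'$.

(b) Only the endpoints of a move can leave~$R_c$. Let $u$ leave~$R_c$ through
the move $\{u,v\}$. Suppose that this edge is ordinary, that $v\notin R_c$, and
that $v$ is not matched by an anomalous edge. Then $v$ has level less than~$c$,
and it has a partner~$v'$ of level less than~$c$, with $v'\notin R_c$. After the
move $v'$ enters~$R_c$, so the move does not calm~$c$. The three suppositions
exclude at most $k+|R_c|^2+k|R_c|$ moves. This is at most $\beta|R_c|^2$ when
$R_c\ne\emptyset$.

(c) In a break, the endpoint in the destroyed pair lies in no set~$R_{c'}$ and
is not special. By the argument for~(b), a break calms no level. Both
inequalities follow.
\qed
\end{proof}

For $i$ equal to~$0$ or to a defect, let $t(i)$ be the number of integers
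in~$\{i,\dots,r\}$ that are~$0$ or a defect. Call $i$ \emph{crowded} if
$\dep(i)<Kt(i)$. Let $J$ be the largest value of~$t(i)$ over crowded~$i$, with
$J=0$ if there is none.

\begin{lemma}
\label{lem:drift}
If the matching is not $r$-clean and $0$ is not crowded, then
$\G g\le(-\frac12+C_1J^3)\,g$, where $C_1$ depends only on $k$ and~$\kappa$.
\end{lemma}
\begin{proof}
Every move satisfies
\begin{equation}
\label{eq:ratio}
g'\le8\sqrt{(1+D)/(1+D')}\;g .
\end{equation}
Call a move \emph{far} if $1+D'\ge256(1+D)$. A far move has $g'\le g/2$. Call a
level~$i$ \emph{near} if $\dep(i)<257(1+D)$. By Lemma~\ref{lem:moves}(a), a move
that is not far can repair, break or calm only near levels. Also, a move that
repairs, breaks and calms nothing has $g'\le g$.

Put $t_0=J+258(1+D)/K$. We claim that
\begin{equation}
\label{eq:near}
\begin{array}{l}
\text{there are at most $t_0$ near defects, and}\\
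\text{every near settled level $c$ has $|R_c|\le5t_0$.}
\end{array}
\end{equation}
Consider the defects~$i$ with $\dep(i)<258(1+D)$. Their number is $t(i)$ for the
smallest of them. Whether or not that defect is crowded, this number is at
most~$t_0$.

Now let $c$ be near and settled, and let $v\in R_c$ have level~$i$. Then $v$
lies in $R_{c'}$ for all settled~$c'$ with $i<c'\le c$. So
$\dep(i)\le\dep(c)+D<258(1+D)$. Hence $R_c$ contains at most $2t_0$ window
agents, and if it contains an upper agent, then $X\le t_0$. At most $2X$ upper
agents are matched to agents with level in~$[r]$. By (W2), any other upper agent
of~$R_c$ lies in $R_{c'}$ for every settled~$c'$. There are at most
$D/\dep(0)\le D/K\le t_0$ of these. This proves~\eqref{eq:near}.

\smallskip\noindent\emph{Case 1: $D\ge D_0$ and $J\le\theta D$.}
Here $t_0\le2\theta D$, so near levels have $|R_c|\le10\theta D\le D/2$. A break
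that is not far thus has $D'\ge D/2$ and $g'\le\sqrt2\,g/4$. So all breaks have
$g'\le g/2$, and together they contribute at most $-Dg/2$ to~$\G g$. We split
the moves that are neither far nor breaks into three groups.

First consider those with loss greater than~$D/2$. Levels with $|R_c|\ge8$
account for at most $D/4$ of the loss of any move. At the other levels, the
total loss of all moves is at most $\sum2\beta|R_c|^2\le16\beta D$. So this
group has at most $64\beta$ moves. Each has $g'\le8\sqrt{1+D}\,g$
by~\eqref{eq:ratio}.

The second group consists of the remaining repairs. There are at most
$2\theta D$ of them, and each has $g'\le4\sqrt2\,g\le6g$.

Any other move~$e$ has $X'=X$ and $\loss(e)\le D/2$, and so
\[
g'\le(1-\loss(e)/D)^{-1/2}g\le(1+\loss(e)/D)\,g .
\]
These moves calm only near levels, so their total loss is at most
$2\beta\cdot10\theta D\cdot D$. Summing up,
\[
\G g\le\Bigl(-\frac D2+512\kappa\beta\sqrt{1+D}
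+\kappa(12+20\beta)\theta D\Bigr)g\le-\frac D4\,g\le-\frac g2 .
\]

\noindent\emph{Case 2: $D<D_0$ and $J=0$.}
Here $5t_0<1$. By~\eqref{eq:near}, every move that repairs, breaks or calms a
level is far. So no move increases~$g$, and it suffices to find one far move. If
$D>0$, any break will do. Let $D=0$, and let $i$ be the smallest defect. If
$\{x_i,y_i\}$ blocks, we take this repair. Otherwise, by symmetry, $y_i$ is
matched to an upper man~$u$.

Let $c$ be the smallest settled level, which exists because $\dep(0)\ge K$.
Since $R_c=\emptyset$, we have $c>i$, and every window agent of level less
than~$c$ has a partner of level less than~$c$. Comparing the two sides, we see
that some~$x_j$ with $j\in[c-1]$ is matched to an upper woman~$v$. Any move that
leaves $y_i$ or~$x_j$ unmatched has $D'\ge\dep(0)\ge K$ and is far.

If $\{u,v\}$ is ordinary, it is such a move. Otherwise $u$ and~$v$ have levels
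at most~$-k$, by~(W1). If $u$ blocks with one of $y_0,\dots,y_{1-k}$, that move
leaves~$y_i$ unmatched. If not, these $k$ women are matched to $k$ men of
smaller level than~$u$. One of these men is joined to~$v$ by an ordinary edge.
This edge blocks, and the move leaves~$x_j$ unmatched.

\smallskip\noindent\emph{Case 3: neither of the above.}
Then $J\ge1$ and $D\le\max\{D_0,J/\theta\}=O(J)$. By~\eqref{eq:near} and
Lemma~\ref{lem:moves}(b), at most $D+t_0+\beta D^2=O(J^2)$ moves increase~$g$.
By~\eqref{eq:ratio}, each has $g'=O(J)\,g$.
\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:barrier}]
Fix a matching~$M$ that is not half-sorted. We bound
\[
\G H+\frac{H}{2\tau_0}=\sum_{r=1}^{L/2}\lambda^r\Bigl(\G g_r
+\frac{g_r}{2\tau_0}\Bigr)
\]
term by term.

If $M$ is $r$-clean, then level~$1$ is settled and $R_1=\emptyset$. So $M$ is
quiet and $\G\varphi(M)=-1$. As $g_r\le1+\varphi/\tau_0$ on all matchings, with
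equality at~$M$, we get $\G g_r\le-1/\tau_0\le-g_r/(2\tau_0)$. The term is not
positive.

If $0$ is crowded for~$r$, then $r<(K+1)(X_r+1)$ and $\lambda^r\le2^{X_r+1}$.
Hence $\lambda^rg_r\le16$, both at~$M$ and after any move. The term is
$O(\kappa|E|)=O(n^2)$.

For every other~$r$, Lemma~\ref{lem:drift} bounds the term by
$C_1J^3\lambda^rg_r$. If $J\ge1$, let $i$ be the crowded defect with $t(i)=J$.
Then $r-i+1<(K+1)J$, $X_r=X_i+J-1$ and $D_r\ge D_i$. Therefore
$\lambda^rg_r\le4\cdot2^{-J}\lambda^i\hat g_i$. Each pair $(i,J)$ arises from at
most $(K+1)J$ values of~$r$, and $\sum_JJ^42^{-J}$ converges. So these terms sum
to at most $C_2\sum_i\lambda^i\hat g_i$, where $i$ runs over the defects
in~$[L/2]$ and $C_2$ depends only on $k$ and~$\kappa$.

The sequence $(\hat g_i)$ is non-increasing, $\hat g_0=1$, and
$\hat g_i=\hat g_{i-1}/4$ at a defect. Summation by parts gives
\[
\sum_{i\text{ defect}}\lambda^i\hat g_i\le
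\sum_{i=1}^{L/2}\lambda^i(\hat g_{i-1}-\hat g_i)\le2+(\lambda-1)H .
\]
Now choose $\lambda>1$ with $C_2(\lambda-1)\le1/(2\tau_0)$. Then
$\G H(M)\le C_3n^3$ for a constant~$C_3$.

The total rate at an unstable matching is at least~$1$. So, until a half-sorted
matching is visited, each step raises~$H$ by at most $C_3n^3$ in expectation.
Initially, $H\le2\sum_{r\ge1}2^r4^{s-r}=2\cdot4^s$. At a half-sorted matching,
$X_{L/2}=0$ and $D_{L/2}\le n^2$, so $H\ge\lambda^{L/2}/(2n)$. The lemma follows
from Markov's inequality for the process stopped at its first half-sorted
matching.
\qed
\end{proof}

\subsection{Feedback through an unrequited anomaly}

\begin{proof}[of Theorem~\ref{thm:main}(ii)]
By symmetry, let $\{m_a,w_b\}$ be an anomaly with $b'<a<\min\{a',b\}$. Let
$Q=\{a+1,\dots,\min\{a',b\}-1\}$, and take $L$ from Lemma~\ref{lem:window}. We
show that every window of length~$L$ with indices in~$Q$ is $\tau_0$-noisy,
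where $\tau_0$ depends only on $k$, $\kappa$ and~$\varepsilon$.

For such a window, $m_a$ is an upper agent and $w_b$ has level greater than~$L$.
Moreover, $w_b$ prefers every man of the window to~$m_a$. While the matching is
quiet, $m_a$ is matched, so his partner can only improve. The time until the
matching is half-sorted or not quiet therefore splits into at most three
consecutive phases, in which he finds his partner worse than, equal to, or
better than~$w_b$. By the strong Markov property, it suffices to bound the
expected length of each phase from any matching in that phase.

Let $\tau$ be the end of the phase, truncated at an arbitrary fixed time. We may
assume $\Ex\tau\ge6\kappa$, so that \eqref{eq:tau} holds. If $f$ is a
$\{0,1\}$-valued function such that some move ends the phase whenever $f=1$,
then \eqref{eq:flux}, applied to the indicator of the phase, gives
\begin{equation}
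\label{eq:end}
\av{f}\le1/\Ex\tau .
\end{equation}

In the first phase, let $f=\ind{w_b\text{ is unmatched}}$. If $f=0$, then $w_b$
is matched by an ordinary edge, and her partner blocks with every unmatched
woman of the window. So $\av{f}\ge c_0$ by Lemma~\ref{lem:trigger}. If $f=1$,
the move $\{m_a,w_b\}$ ends the phase. Hence $\Ex\tau\le1/c_0$
by~\eqref{eq:end}.

In the second phase, every unmatched man of the window blocks with~$w_b$, and
this move leaves~$m_a$ unmatched. Lemma~\ref{lem:trigger} gives
$\av{m_a\text{ is unmatched}}\ge c_0$. But $m_a$ is matched throughout the
phase. This contradiction shows that $\Ex\tau<6\kappa$.

In the third phase, $m_a$ is matched to some~$w_j$ with
$j<b'\le a-\varepsilon n$. At least $a-1-k\ge j$ non-special men have a smaller
index than~$m_a$. One of them is not matched to any of $w_1,\dots,w_{j-1}$, so
he blocks with~$w_j$. This move leaves~$m_a$ unmatched and ends the phase. Hence
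\eqref{eq:end} with $f=1$ gives $\Ex\tau\le1$, and again $\Ex\tau<6\kappa$.

So these windows are $\tau_0$-noisy. At most $n^2$ of them have all their pairs
in a common stable matching, and the initial matching contains at most
$\gamma n$ pairs of each of those. By Lemma~\ref{lem:window}, every stable
matching is half-sorted for one of them. Lemma~\ref{lem:barrier} now gives
\[
\Pr[T\le2^{\gamma n}]\le Cn^6\bigl(4^{\gamma n}+2^{\gamma n}\bigr)\lambda^{-L/2}.
\]
Since $L=\Omega(n)$, this is at most $2^{-\gamma n}$ for small~$\gamma$ and
large~$n$.
\qed
\end{proof}

\section{Applications to the swap distance}
\label{sec:applic}

\subsection{Reaching stability after few swaps}

An $\varepsilon$-separated anomaly moves agents by $\Omega(n)$ positions. We
show that with complete lists many swaps are indeed needed for slow
convergence, while with incomplete lists they are not.

\begin{theorem}
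\label{thm:swap}
For each $\kappa\ge1$ there is $\gamma>0$ such that the following statements
hold for all $\kappa$-random dynamics.
\begin{itemize}
\item[(i)] In a complete market of size~$n$ with $\distswap\le k$, we have
$\Ex T\le3\kappa n^3\bigl(\kappa(k+1)^2\bigr)^{3(k+1)}$ from every initial
matching.
\item[(ii)] For each large~$k$, some complete market with $\distswap\le k$ has
$\Pr[T\le2^{\gamma k}]\le2^{-\gamma k}$ from the empty matching.
\item[(iii)] In any market with $\distswap\le1$, we have
$\Ex T\le\kappa|V||E|$ from every initial matching.
\item[(iv)] For each large~$n$, some market with incomplete lists, $n+1$ agents
on each side and $\distswap\le2$ has $\Pr[T\le2^{\gamma n}]\le2^{-\gamma n}$
from the empty matching.
\end{itemize}
\end{theorem}

For~(i) we need short paths to stability. The idea of increasing the overlap
with a fixed stable matching comes from Diamantoudi et al.~\cite{DMX04}.

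\begin{lemma}
\label{lem:path}
In a complete market of size~$b$, a stable matching can be reached from any
matching in at most $3b$ moves.
\end{lemma}
\begin{proof}
Fix a stable matching~$M^*$, which is perfect. To \emph{saturate} a matching,
make moves along edges of~$M^*$ as long as possible. A saturated matching~$M$ is
perfect. Indeed, each edge of $M^*\setminus M$ has an endpoint that prefers~$M$,
and no edge of $M\setminus M^*$ has two such endpoints. So
$|M\setminus M^*|\ge|M^*\setminus M|$.

If a saturated matching~$M$ is unstable, make a move $e=\{u,v\}$ and saturate
again, obtaining~$M'$. As $e$ does not block~$M^*$, we may assume that $v$
prefers~$M^*(v)$ to~$u$. So the deleted edge $\{v,M(v)\}$ is not in~$M^*$. If
$\{u,M(u)\}\notin M^*$, then a second edge outside~$M^*$ is deleted. If
$\{u,M(u)\}\in M^*$, then this edge is restored, because $M'$ is perfect, and so
$e\notin M'$. In both cases $|M'\setminus M^*|<|M\setminus M^*|$.

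There are thus at most~$b$ such rounds, and each deletes at most one edge
of~$M^*$. So at most $2b$ moves use edges of~$M^*$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:swap}]
(i) Index the agents by a master list reached with at most $k$ swaps. Call
$c\in[n-1]$ a \emph{boundary} if the first $c$ entries of every list are the
agents with indices in~$[c]$. A swap changes the set of the first $c$ entries of
a list for only one~$c$. So all but at most~$k$ indices are boundaries, and they
cut the market into blocks of size $b\le k+1$.

Suppose that each block before a given one is stably matched within itself. The
agents of those blocks are then in no blocking edge. An edge inside the given
block blocks the matching exactly if it blocks its restriction to the block, and
other moves do not change this restriction. Any prescribed available move is the
next move inside the block with probability at least $1/(\kappa b^2)$. By
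Lemma~\ref{lem:path}, the block stabilizes after at most $3b(\kappa b^2)^{3b}$
of its own moves in expectation. Each of these takes at most $\kappa n^2$
expected steps. Summing over the blocks proves the bound.

(ii) A market of size $n=5\lfloor k/10\rfloor$ with one anomaly has
$\distswap\le2n\le k$. Apply Theorem~\ref{thm:main} to Example~\ref{ex:one}.

(iii) The lists of one side, say the women, follow a master list. In any
submarket with an edge, the best non-isolated man and his first choice form a
top pair. Apply Lemma~\ref{lem:top}.

(iv) Add a man~$m_0$ and a woman~$w_0$ to the assortative market of size~$n$.
The list of~$m_0$ is $w_n,w_0$, and the list of~$w_0$ is $m_0,m_1$. Put $w_0$
first in the list of~$m_1$, and $m_0$ last in the list of~$w_n$. After swapping
the entries of the two new lists, all lists follow the orders
$m_1,\dots,m_n,m_0$ and $w_0,w_1,\dots,w_n$. So $\distswap\le2$.

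This market is $3$-perturbed, with extra agents $m_0$ and~$w_0$. We repeat the
proof of Theorem~\ref{thm:main}(ii) with $Q=\{2,\dots,n-1\}$ and
$\varepsilon=1/2$. Only the proof that the windows are noisy changes. There are
now two phases: first the upper agent~$m_1$ is matched to a woman other
than~$w_0$, and then he is matched to~$w_0$. Define $\tau$ as before.

In the first phase, let $f$ indicate that $w_n$ is matched to none of
$m_1,\dots,m_n$. Lemma~\ref{lem:trigger} gives $\av{f}\ge c_0$. Let $h$ indicate
that $w_0$ is unmatched. If $h=1$, the move $\{m_1,w_0\}$ ends the phase, so
$\av{h}\le1/\Ex\tau$. If $f=1$ and $h=0$, then $w_0$ is matched to~$m_0$, and
the move $\{m_0,w_n\}$ leads to $h=1$. At most two moves lead from $h=1$ to
$h=0$. So \eqref{eq:flux} gives $\av{f(1-h)}\le2\kappa\av{h}+1/\Ex\tau$, and
therefore $c_0\le(2\kappa+2)/\Ex\tau$.

In the second phase, let $f$ indicate that $m_0$ is unmatched. If $f=0$, he is
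matched to~$w_n$, who blocks with every unmatched man of the window. So
$\av{f}\ge c_0$ by Lemma~\ref{lem:trigger}. If $f=1$, the move $\{m_0,w_0\}$
leaves~$m_1$ unmatched and ends the phase. Hence $\Ex\tau\le1/c_0$.
\qed
\end{proof}

\subsection{The number of stable matchings}

The slowness above is not caused by having many stable matchings: by the next
theorem, the market of part~(iv) has at most two. The theorem answers a question
from~\cite{Sch22}, and its proof is independent of the preceding sections.

\begin{theorem}
\label{thm:count}
The maximum number of stable matchings of a strict, not necessarily bipartite,
preference system with $\distswap\le k$ is $2^{\lfloor k/2\rfloor}$.
\end{theorem}
\begin{proof}
The lower bound is the example of~\cite{Sch22}: take $\lfloor k/2\rfloor$
disjoint four-cycles with cyclic preferences.

For the upper bound we use two standard facts (see~\cite[Chapter~4]{GI89}).
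First, each non-trivial component of the symmetric difference of two stable
matchings is an even cycle $v_1,\dots,v_{2t}$ in which every~$v_i$
prefers~$v_{i+1}$ to~$v_{i-1}$. In particular, all stable matchings cover the
same agents. Second, given three stable matchings, assigning each covered agent
the median of its three partners yields a stable matching, their \emph{median}.

Fix a master list reached with at most $k$ swaps. A \emph{descent} consists of
an agent~$v$ and two of its stable partners that are consecutive among its
stable partners and that $v$ orders differently from the master list. There are
at most~$k$ descents. Each defines a \emph{split} of the set of stable matchings
into two parts, according to whether $v$ does at least as well as with the
better of the two partners. We show that any two stable matchings $M\ne M'$ are
separated by a split that is defined by two different descents. There are at
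most $\lfloor k/2\rfloor$ such splits, so the bound follows.

Consider the stable matchings $N\ne M$ in which each covered agent~$v$ ranks
$N(v)$ weakly between $M(v)$ and~$M'(v)$. Choose one that minimizes the total
difference in ranks from~$M$. By minimality, the median of $M$, $N$ and any
stable matching~$M''$ is $M$ or~$N$. Hence, for every~$v$ with $M(v)\ne N(v)$,
these two are consecutive stable partners of~$v$, and the side on which $M''(v)$
falls is determined by this median. So all these agents induce the same
partition of the stable matchings, and it separates~$M$ from~$M'$.

Take a cycle $v_1,\dots,v_{2t}$ in the symmetric difference of $M$ and~$N$. The
master list cannot improve at every step of $v_1,v_3,\dots,v_{2t-1},v_1$. So
some~$v_i$ with $i$ even forms a descent with $v_{i-1}$ and~$v_{i+1}$. Likewise,
some~$v_i$ with $i$ odd does. These two descents define the required split.
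\qed
\end{proof}

\section{Summary and further research}
\label{sec:summary}

Table~\ref{tab:summary} collects our bounds on the number of steps. Near a
master list, a stable matching can be unique and easy to compute, and yet
practically out of reach for the random dynamics.

\begin{table}[t]
\caption{Expected number of steps in two-sided markets with $O(n)$ agents, for
fixed~$\kappa$. Lower bounds are for the empty initial matching. In rows marked
by~$\dagger$, the number of anomalies is fixed, and they are disjoint and
$\varepsilon$-separated for a fixed~$\varepsilon$.}
\label{tab:summary}
\centering
\begin{tabular}{l@{\hspace{8pt}}l@{\hspace{8pt}}l@{\hspace{8pt}}l}
lists & deviation & steps & Thm.\\
\noalign{\hrule}
complete & no unrequited anomaly$^\dagger$ & $O(n^3)$ & \ref{thm:main}(i)\\
complete & some unrequited anomaly$^\dagger$ & $2^{\Omega(n)}$ &
\ref{thm:main}(ii)\\
complete & $k$ swaps & $2^{O(k\log k)}n^3$; can be $2^{\Omega(k)}$ &
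\ref{thm:swap}(i),(ii)\\
arbitrary & one swap & $O(n^3)$ & \ref{thm:swap}(iii)\\
arbitrary & two swaps & can be $2^{\Omega(n)}$ & \ref{thm:swap}(iv)
\end{tabular}
\end{table}

Several questions remain. We do not know whether the factor $2^{O(k\log k)}$ in
Theorem~\ref{thm:swap} can be lowered to~$2^{O(k)}$. Our dichotomy does not
cover anomalies that move agents by $o(n)$ positions, or a number of anomalies
that grows with~$n$. Finally, our proof uses that every blocking pair can be
chosen. It would be useful to know whether a market with complete lists and few
anomalies stabilizes quickly when agents always pick their best blocking
partner.

\begin{thebibliography}{99}

\bibitem{AGMRV11}
H.~Ackermann, P.~W. Goldberg, V.~S. Mirrokni, H.~R\"oglin, and B.~V\"ocking.
Uncoordinated two-sided matching markets.
\emph{SIAM J. Comput.}, 40(1):92--106, 2011.

\bibitem{CR20}
C.~T. Cheng and W.~Rosenbaum.
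Stable matchings with restricted preferences: structure and complexity.
arXiv:2008.08480, 2020.

\bibitem{DG77}
P.~Diaconis and R.~L. Graham.
Spearman's footrule as a measure of disarray.
\emph{J. R. Stat. Soc. Ser. B}, 39(2):262--268, 1977.

\bibitem{DMX04}
E.~Diamantoudi, E.~Miyagawa, and L.~Xue.
Random paths to stability in the roommate problem.
\emph{Games Econ. Behav.}, 48(1):18--28, 2004.

\bibitem{GS62}
D.~Gale and L.~S. Shapley.
College admissions and the stability of marriage.
\emph{Amer. Math. Monthly}, 69(1):9--15, 1962.

\bibitem{GI89}
D.~Gusfield and R.~W. Irving.
\emph{The Stable Marriage Problem: Structure and Algorithms}.
MIT Press, 1989.

\bibitem{HLM23}
C.~Hoffman, A.~Levy, and E.~Mossel.
Stable matchings with correlated preferences.
arXiv:2312.14813, 2023.

\bibitem{HMP13}
M.~Hoffman, D.~Moeller, and R.~Paturi.
Jealousy graphs: structure and complexity of decentralized stable matching.
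In \emph{Proc. WINE}, 2013.

\bibitem{Knuth76}
D.~E. Knuth.
\emph{Mariages stables}.
Les Presses de l'Universit\'e de Montr\'eal, 1976.

\bibitem{LMVGRM07}
D.~Lebedev, F.~Mathieu, L.~Viennot, A.-T. Gai, J.~Reynier, and
F.~de~Montgolfier.
On using matching theory to understand P2P network design.
In \emph{Proc. INOC}, 2007.

\bibitem{RV90}
A.~E. Roth and J.~H. Vande~Vate.
Random paths to stability in two-sided matching.
\emph{Econometrica}, 58(6):1475--1480, 1990.

\bibitem{Rud24}
K.~Rudov.
Fragile stable matchings.
arXiv:2403.12183, 2024.

\bibitem{Sch22}
I.~Schlotter.
Recognizing when a preference system is close to admitting a master list.
arXiv:2212.03521, 2022.

\bibitem{Wang26}
B.~Wang.
Random matching markets with correlated preferences.
arXiv:2603.24526, 2026.

\end{thebibliography}

\end{document}
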